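# A Short Proof of the Delay-Power-CSIT Quality Tradeoff of the Dynamic Backpressure Algorithm in OFDM Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the power-delay tradeoff of Lau and Koh for the dynamic backpressure (DBP) algorithm on an OFDM link with imperfect channel state information at the transmitter (CSIT) and circuit power. As in their work, bounded i.i.d. batches arrive periodically, and the effective channel gain is i.i.d. with finite mean and integrable logarithm. For a fixed tradeoff parameter and short slots, one drift inequality for the mean and variance of the backlog gives their delay bound, and a comparison over two periods gives their power bound. For the fluid model, one integration over the queue level shows that the average power $P$ and delay $D$ satisfy $P\sim CD\exp(\kappa/D)$ in the small delay regime, with explicit $C$ and $\kappa$. This is their law $P=\mathcal O(D\exp(1/D))$ when delay is measured in units of $\kappa$.

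## I. Introduction

A wireless transmitter can save energy by holding its data until the channel improves, and it pays for this in delay. In [1], the authors quantified this tradeoff for fading channels at large delay. In [2], [3], the authors used Lyapunov drift to design backpressure policies that need no channel statistics. The small delay regime was studied in [4] under perfect CSIT.

In [5], Lau and Koh analyzed DBP with imperfect CSIT and circuit power. They bounded the delay and power of the slotted queue in terms of a fluid model, the *virtual continuous time system* (VCTS) [5, Theorems 3 and 4]. They then derived the small delay behavior of the VCTS [5, Corollaries 1 and 2], summarized as $P=\mathcal O(D\exp(1/D))$. Their argument, the only one known to us, uses partial differential equations for two value functions, Taylor expansions of these functions, trajectories expressed by the inverse exponential integral, and ergodicity. A shorter proof has to deal with three issues.

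- **Unbounded Leftover in the Slotted Queue:** The long-run averages in [5, Appendix E] rely on a leftover bound that is proved for the VCTS. The slotted queue obeys no such bound, because any run of transmissions can fail.

- **Lack of Smoothness:** General comparisons with a fluid model use smooth value functions [6], or a smooth drift with an exponentially stable equilibrium [7], [8]. Without smoothness, the error can be of the order of the square root of the step size [9]. Here the mean rate may have corners and the mean power may have jumps.

- **Precision in the Exponent:** An upper bound on $D$ and a lower bound on $P$ do not bound $P$ from above. Since $1/D$ is exponentiated, we need it up to a bounded additive error.

We settle the first two issues together by following only the mean and variance of the backlog. The idea of closing two moment equations by convexity comes from Armbruster and Beck [10], who used it for an epidemic model on a finite horizon. For the third issue we integrate over the queue level instead of time, a standard device in storage theory [11]. The model, the VCTS, the logarithmic lower bound on the mean rate and the leftover bound $L^*$ are due to [5], but no result of [5] is assumed. Deterministic and random arrivals are treated at once. The scaling law needs only Lemmas 1 and 2 and Appendix B.

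## II. System Model

In this section, we recall the model of [5].

### A. Channel Model and Imperfect CSIT

The link has $n_F$ subcarriers and a target packet error rate $\varepsilon\in[0,1)$. Slots have length $h$, written $\Delta t$ in [5]. The CSIT $\widehat{\mathbf H}$ and its error variance $\sigma_e^2$ enter only through an effective gain $X=f(\varepsilon,\sigma_e^2,\widehat{\mathbf H})>0$.

**Assumption 1 (Channel).** The gains $X_k$ are i.i.d. over slots, with $\mathbb E X<\infty$ and $\mathbb E|\log X|<\infty$. Each $X_k$ is independent of the past and of the arrival sequence. Given these and $X_k$, the error indicator $e_k\in\{0,1\}$ equals $1$ with probability $\varepsilon$.

Both $\mathbb EX$ and $\mathbb E\log X$ already occur in the statements of [5]. We do not require $X$ to have a density.

### B. Bursty Source Model and Queue Dynamics

A period consists of $N$ slots and has a fixed length $T=Nh$. The batch $B_m$ arrives at the start of period $m\ge0$.

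**Assumption 2 (Source).** The batches are i.i.d. copies of $B\in[0,B_{\max}]$, and the arrival rate $\bar B=\mathbb EB/T$ is positive.

Deterministic arrivals are the case $B=B_{\max}$. Let $U_k$ be the backlog at the start of slot $k$, including any batch that has just arrived. The backlog before the first batch is an arbitrary constant. At rate $r_k$, slot $k$ removes from the queue the amount
$$S_k=\min\{U_k,\ hr_k(1-e_k)\}.$$

### C. Power Consumption Model

A rate $r_k>0$ costs the power $g_k=n_F(e^{r_k/n_F}-1)/X_k+P_{cct}$, where $P_{cct}\ge 0$ is the circuit power. An idle slot costs nothing. The average delay, expressed through Little's law, and the average power are
$$\bar d=\frac1{\bar B}\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb EU_k,\qquad \bar g=\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb Eg_k. \tag{1}$$

## III. Dynamic Backpressure Power Control

For a tradeoff parameter $V>0$, put
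$$c=(1-\varepsilon)n_F,\qquad Y=(1-\varepsilon)X/V,\qquad \beta=\mathbb E\log Y .$$
At backlog $u$, DBP transmits at rate $r=n_F[\log(uY)]^+$ [5, (8)]. The mean goodput and mean power are therefore
$$\mu(u)=c\,\mathbb E[\log(uY)]^+,\qquad \gamma(u)=\mathbb E\Big[\Big(\frac cV\Big(u-\frac1Y\Big)+P_{cct}\Big)\mathbf 1\{uY>1\}\Big]. \tag{2}$$
Both functions are nondecreasing and vanish at $0$. The function $\mu$ is Lipschitz with constant $c\,\mathbb EY$, and $\mu(u)\ge c(\beta+\log u)$. The function $\gamma$ is left-continuous, and strictly increasing where it is positive.

**Lemma 1 (One-Slot Drift).** Let $a(u)=c\Pr[uY>1]$ and $C_0=n_F^2\,\mathbb EY$. For $x\ge0$ and $u>0$,
$$x\big(\mu(x)-\mu(u)\big)\ge a(u)(x-u). \tag{3}$$
The amount $S$ served from a backlog $x$ satisfies
$$0\le h\mu(x)-\mathbb ES\le C_0h^2,\qquad \max\{\mathbb ES^2,\ h^2\mu(x)^2\}\le C_0h^2x. \tag{4}$$

*Proof.* The case $x=0$ is immediate, so let $x>0$. The difference $[\log(xY)]^+-[\log(uY)]^+$ is at least $\log(x/u)$ if $uY>1$, and is nonnegative otherwise. Since $x\log(x/u)\ge x-u$, we get (3).

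The offered service $R=hr(1-e)$ has mean $h\mu(x)$. Also $\mathbb ER^2\le C_0h^2x$, because $\log^2t\le t$ for $t\ge1$. Now (4) follows from $0\le R-S=(R-x)^+\le R^2/x$. ∎

## IV. Delay-Power Tradeoff of DBP

We first define the fluid quantities, then bound the slotted system by them, and finally let $V\to0$.

### A. Per-Period Unfinished Work and Energy

**Definition 1 (VCTS [5]).** Let $\phi_t(b)$ solve $\dot u=-\mu(u)$ with $u(0)=b$. The VCTS starts empty, receives the batches $B_m$, and follows $\phi$ between arrivals. Its delay $D$ and power $P$ are defined as in (1), using the time averages of $u$ and $\gamma(u)$. The per-period unfinished work and energy are
$$J^U(b)=\int_0^T\phi_t(b)\,dt,\qquad J^g(b)=\int_0^T\gamma(\phi_t(b))\,dt .$$

Since $\mu$ is Lipschitz, distinct solutions never meet. Thus $\phi_t(b)$ is strictly increasing in $b$, and $J^U$ and $J^g$ are nondecreasing.

**Lemma 2 (Leftover of the VCTS).** There is a unique $L^*>e^{-\beta}$ with
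$$\int_{L^*}^{L^*+B_{\max}}\frac{dv}{c(\beta+\log v)}=T. \tag{5}$$
It satisfies $\mu(L^*)>0$ and $\phi_T(B_{\max}+L^*)\le L^*$.

*Proof.* As $L^*$ runs from $e^{-\beta}$ to $\infty$, the integral decreases continuously and strictly from $\infty$ to $0$. For $v\ge L^*$ we have $\mu(v)\ge c(\beta+\log v)>0$. Hence the time $\int dv/\mu(v)$ needed to descend from $B_{\max}+L^*$ to $L^*$ is at most $T$. ∎

An antiderivative of $1/(\beta+\log v)$ is $e^{-\beta}\mathrm{Ei}(\beta+\log v)$, so (5) is the fixed point equation [5, (19)]. Here $\beta$ includes the factor $1/V$ inside the logarithm, as in [5, Appendix C].

By Lemma 2 and induction, the VCTS starts period $m$ in $[B_m,B_m+L^*]$. Therefore
$$\frac{\mathbb EJ^U(B)}{\mathbb EB}\le D\le\frac{\mathbb EJ^U(B+L^*)}{\mathbb EB},\qquad \frac{\mathbb EJ^g(B)}{T}\le P\le\frac{\mathbb EJ^g(B+L^*)}{T}. \tag{6}$$

### B. Delay Analysis for Deterministic and Random Arrivals

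**Theorem 1 (Average Delay and Power of the Slotted System).** Let Assumptions 1 and 2 hold and fix $V>0$. There is a constant $C_1$, independent of $h$, such that for all sufficiently small $h$,
$$\bar d\le\frac{\mathbb EJ^U(B+L^*)}{\bar BT}+C_1h, \tag{7}$$
$$\bar g\ge\frac{\mathbb EJ^g(B)}{T},\qquad \bar d\ge\frac{\mathbb EJ^U(B)}{\bar BT}. \tag{8}$$

The proof is in Appendix A. Inequality (7) and the first inequality in (8) give [5, Theorems 3 and 4], with no error term in the power bound.

### C. Small Delay Regime

The following constants do not depend on $V$:
$$G=e^{\mathbb E\log X},\qquad \kappa=\frac{\mathbb EB^2}{2c\,\mathbb EB},\qquad \alpha=\frac{\mathbb E[B^2\log B]}{\mathbb EB^2}-\frac12,$$
where $B^2\log B=0$ at $B=0$. Note that $\beta=\log((1-\varepsilon)G/V)$. We write $\sim$ when the ratio of two quantities tends to $1$.

**Theorem 2 (Asymptotic Power-Delay Tradeoff of the VCTS).** Let Assumptions 1 and 2 hold, and let $V\to0$ with the other parameters fixed. Then
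$$\frac\kappa D=\beta+\alpha+o(1),\qquad P\sim\frac{\mathbb EB^2}{2TV\beta}, \tag{9}$$
and the same holds with $D$ or $P$ replaced by either of its bounds in (6). Consequently,
$$P\sim\frac{n_F\bar B}{Ge^{\alpha}}\;D\exp\Big(\frac\kappa D\Big). \tag{10}$$
Moreover, with an $o(1)$ term that does not depend on $P_{cct}$,
$$P\ge\frac{1-o(1)}{T\beta}\Big(\frac{\mathbb EB^2}{2V}+\frac{P_{cct}\,\mathbb EB}{c}\Big). \tag{11}$$

The proof is in Appendix B.

**Corollary 1 (Orders of Delay and Power).** Let $\Lambda(b)=\max\{1,\log(b\,\mathbb EX/V)\}$. In the setting of Theorem 2,
$$D=\Theta\Big(\mathbb E\frac{B^2}{\Lambda(B)}\Big),\qquad P=\Theta\Big(\mathbb E\Big[\Big(\frac BV+P_{cct}\Big)\frac B{\Lambda(B)}\Big]\Big).$$

*Proof.* For each $b>0$ we have $\Lambda(b)\sim\beta$. Treating $b\ge e^{-\beta/2}$ and $b<e^{-\beta/2}$ separately shows that $b\beta/\Lambda(b)$ stays bounded on $[0,B_{\max}]$. By dominated convergence, $\mathbb E[B^j/\Lambda(B)]\sim\mathbb EB^j/\beta$ for $j=1,2$. Now apply (9). ∎

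**Remark 1 (Interpretation of the Results).**

- **Comparison with [5]:** Corollary 1 gives [5, Corollaries 1 and 2] with two-sided bounds. The truncation in $\Lambda$ is inactive for small $V$ if $B$ is bounded away from $0$. Otherwise it avoids the pole at $B=V/\mathbb EX$, which can leave the untruncated expectations undefined.

- **The exponent:** The law $P=\mathcal O(D\exp(1/D))$ suppresses a constant with the dimension of time. By (10), it gives the exact order when delay is measured in units of $\kappa$. Read literally in a prescribed unit, it holds if and only if $\kappa\le1$.

- **Accuracy for the slotted system:** By (8) and (9), the bound (7) is asymptotically exact if first $h\to0$ and then $V\to0$. Both $C_1$ and the admissible range of $h$ depend on $V$.

- **Effects of CSIT quality and $P_{cct}$:** For fixed $\varepsilon$, the CSIT quality enters (10) only through the geometric mean gain $G$ in the coefficient. The circuit power appears in (11), but not in the leading term (10).

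## V. Conclusion

We have proved the bounds of Lau and Koh for the slotted queue by elementary drift estimates, and their scaling law for the VCTS by one change of variable. The law has a simple source. At small $V$, the water-filling power is close to $c/V$ times the backlog, so $P\sim c\bar BD/V$. The queue drains at a speed close to $c\log(1/V)$, so $1/V$ is of order $\exp(\kappa/D)$.

## Appendix A: Proof of Theorem 1

When discussing a single slot we drop its index. A prime denotes the value at the end of the slot, before any new batch arrives.

### 1) The upper bound (7)

We condition on the whole arrival sequence until the last step. Each $U_k$ is bounded, so all moments below exist.

Let $u$ be the fluid path that is restarted at $B_m+L^*$ in each period, so that $u_{mN+j}=\phi_{jh}(B_m+L^*)$ for $0\le j<N$. It stays in $[\delta,M]$, where $\delta=\phi_T(L^*)$ and $M=B_{\max}+L^*$. A moving solution cannot reach a rest point, so $\mu(\delta)>0$. Hence $\lambda=a(\delta)\delta/M$ is positive. Assume $h\le\min\{\delta/c,\ \lambda/(7C_0)\}$, and put
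$$q=\mathbb EU,\qquad z=(q-u)^+,\qquad \Phi=\operatorname{Var}U+(\delta+z)^2 .$$
Note that $q\le M+z$. We claim that
$$\Phi'-\Phi\le-2\lambda hz+7C_0h^2(M+z). \tag{12}$$

*The variance.* Let $\Gamma=\operatorname{Cov}(U,\mu(U))$, which is nonnegative because $\mu$ is nondecreasing. By (4), $\operatorname{Cov}(U,S)\ge h\Gamma-C_0h^2q$ and $\operatorname{Var}S\le C_0h^2q$. Since $U'=U-S$,
$$\operatorname{Var}U'-\operatorname{Var}U\le-2h\Gamma+3C_0h^2q. \tag{13}$$
If $q<\delta$, then $z=z'=0$ and (12) follows. Suppose now that $q\ge\delta$.

*The mean.* Taking expectations in (3) with $x=U$ gives
$$q\big(\mathbb E\mu(U)-\mu(u)\big)\ge a(u)(q-u)-\Gamma .$$
We also have $q'\le q-h\,\mathbb E\mu(U)+C_0h^2$ and $u'\ge u-h\mu(u)$. Therefore
$$q'-u'\le\Big(1-\frac{ha(u)}q\Big)(q-u)+\frac{h\Gamma}q+C_0h^2 .$$
The coefficient of $q-u$ is nonnegative, because $ha(u)\le hc\le q$. Taking positive parts,
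$$z'-z\le\frac hq\big(\Gamma-a(u)z\big)+C_0h^2 .$$
The ratio $w=(\delta+z)/q$ lies in $[\delta/M,1]$, because $\delta+z\le q\le M+z$. Moreover, (4) gives $(z'-z)^2\le(q-q')^2+(u-u')^2\le C_0h^2(q+M)$. Expanding the square, we obtain
$$
\begin{aligned}
(\delta+z')^2-(\delta+z)^2&\le2hw\big(\Gamma-a(u)z\big)+C_0h^2(3q+M)\\
&\le 2h\Gamma-2\lambda hz+C_0h^2(3q+M).
\end{aligned}\tag{14}
$$
When (13) and (14) are added, the covariance cancels and (12) follows.

*Summation.* An arrival shifts $U$ by the constant $B_m$. By Lemma 2, the restart raises $u$ by at least $B_m$. Thus arrivals do not increase $\Phi$. By (12) and the choice of $h$,
$$\Phi_{k+1}-\Phi_k\le-\lambda hz_k+7C_0Mh^2 .$$
Since $\Phi\ge0$, summing gives
$$\frac1K\sum_{k<K}(q_k-u_k)\le\frac1K\sum_{k<K}z_k\le\frac{\Phi_0}{\lambda hK}+\frac{7C_0M}\lambda h,$$
where $\Phi_0$ does not depend on the arrivals. The path $u$ is decreasing within a period, so the mean of $u_k$ over period $m$ is at most $(J^U(B_m+L^*)+hM)/T$. Averaging over the arrivals and letting $K\to\infty$ proves (7), with $C_1=M(1/T+7C_0/\lambda)/\bar B$.

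### 2) The lower bounds (8)

Expectations are now unconditional. Let $\psi$ be either $\gamma$ or the identity, extended by $0$ to negative arguments, and put $J(b)=\int_0^T\psi(\phi_t(b))\,dt$. We must show that, for small $h$,
$$A_h:=\liminf_{K\to\infty}\frac TK\sum_{k<K}\mathbb E\psi(U_k)\ \ge\ \mathbb EJ(B).$$
We may assume $\mathbb EJ(B)>0$.

For $m\ge1$, let $v\le2B_{\max}$ be the fluid path on periods $m-1$ and $m$ that starts empty and receives $B_{m-1}$ and $B_m$. The deficit $y=(v-U)^+$ is initially $0$, and arrivals do not change it. In one slot, $v-U$ changes by $s=S-(v-v')$, so
$$y'^2\le y^2+2ys+s^2 .$$
Here $v-v'=h\mu(v)+\mathcal O(h^2)$ because $\mu$ is Lipschitz, and $y(\mu(U)-\mu(v))\le0$ because $\mu$ is nondecreasing. By (4),
$$\mathbb Ey'^2\le\mathbb Ey^2+C_2h^2(1+\mathbb EU),$$
with $C_2$ independent of $h$ and $m$.

For a slot $k$ in period $m$, let $v_k$ and $y_k$ refer to this two-period path. Then $\mathbb Ey_k^2$ is at most the sum of $C_2h^2(1+\mathbb EU_j)$ over the $2N$ slots $j$ of those periods. Its upper long-run average is therefore at most $2TC_2h(1+\bar B\bar d)$, which is $\mathcal O(h)$ by (7).

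For $\eta>0$, the cases $y_k\le\eta$ and $y_k>\eta$ show that
$$\psi(U_k)\ge\psi(v_k-\eta)-\psi(2B_{\max})\,y_k^2/\eta^2 .$$
A left Riemann sum of a nonincreasing function is at least its integral. Hence, with $\tilde B$ an independent copy of $B$,
$$\liminf_{h\to0}A_h\ge\mathbb E\int_0^T\psi\big(\phi_t(B+\phi_T(\tilde B))-\eta\big)\,dt .$$
As $\eta\downarrow0$, the right side increases to $\mathbb EJ(B+\phi_T(\tilde B))$ by left-continuity.

Finally, $\phi_T(\tilde B)>0$ with positive probability. Also $J$ is strictly increasing where it is positive, because $\psi$ has this property and $\phi_t$ is strictly increasing. Thus $\liminf_{h\to0}A_h>\mathbb EJ(B)$, which proves (8). ∎

## Appendix B: Proof of Theorem 2

Write $\log Y=\beta+\xi$, where $\xi=\log(X/G)$ has mean $0$ and does not depend on $V$. As $V\to0$ we have $\beta\to\infty$. Put $\theta=e^{-\beta/2}$. For $v\ge\theta$, the identity $t^+=t+(-t)^+$ gives
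$$\mu(v)=c\big(\beta+\log v+\omega(v)\big),\qquad 0\le\omega(v)\le\mathbb E[-\xi-\beta/2]^+=o(1). \tag{15}$$
In this range $\beta+\log v\ge\beta/2$. For small $V$, it follows from (5) that $L^*\le\theta\le1$. It also follows that every fluid path starting in $[\theta,B_{\max}+1]$ reaches $\theta$ before time $T$.

*The delay.* For $b\in[\theta,B_{\max}+1]$, the substitution $dt=-dv/\mu(v)$ gives
$$J^U(b)=\int_\theta^b\frac{v\,dv}{\mu(v)}+\mathcal O(\theta).$$
With $x=\log v+\omega(v)$, we have
$$\frac{cv}{\mu(v)}=\frac v\beta-\frac{vx}{\beta^2}+\frac{vx^2}{\beta^2(\beta+x)} .$$
The last term is $\mathcal O(\beta^{-3})$, because $vx^2$ is bounded and $\beta+x\ge\beta/2$. Since $\theta=o(\beta^{-2})$,
$$J^U(b)=\frac1{c\beta}\int_0^bv\Big(1-\frac{\log v}\beta\Big)dv+o(\beta^{-2}). \tag{16}$$
This holds uniformly on $[0,B_{\max}+1]$, since for $b<\theta$ both $J^U(b)$ and the integral are $\mathcal O(\theta)$.

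Replacing $b=B$ by $b=B+L^*$ changes the integral by $\mathcal O(\theta)$. Using $\int_0^bv\log v\,dv=\frac{b^2}2(\log b-\frac12)$, we find that both bounds on $D$ in (6) equal
$$\frac\kappa\beta\Big(1-\frac{\alpha+o(1)}\beta\Big).$$
This proves the first relation in (9).

*The power.* Let $p=\Pr[\theta Y>1]=\Pr[\xi>-\beta/2]$, which tends to $1$. By (2),
$$p\Big(\frac cV(u-\theta)+P_{cct}\mathbf 1\{u\ge\theta\}\Big)\le\gamma(u)\le\frac cVu+P_{cct}.$$
Integrate these inequalities along $\phi_t(b)$ over $[0,T]$. A path from $b\le B_{\max}$ spends time at least $(b-\theta)/\mu(B_{\max})$ at or above $\theta$. Hence
$$\mathbb EJ^g(B)\ge p\Big(\frac cV\big(\mathbb EJ^U(B)-\theta T\big)+P_{cct}\frac{\mathbb EB-\theta}{\mu(B_{\max})}\Big),$$
$$\mathbb EJ^g(B+L^*)\le\frac cV\,\mathbb EJ^U(B+L^*)+P_{cct}T .$$
By (16), both expectations of $J^U$ are asymptotic to $\mathbb EB^2/(2c\beta)$. By (15), $\mu(B_{\max})\sim c\beta$. The first inequality now gives (11). Since $V\beta\to0$, the two together give the second relation in (9).

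*The tradeoff.* By (9), $P\sim c\bar BD/V$ and
$$\frac1V=\frac{e^\beta}{(1-\varepsilon)G}\sim\frac{e^{\kappa/D-\alpha}}{(1-\varepsilon)G}.$$
Combining these proves (10). ∎

## References

[1] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 48(5):1135–1149, 2002.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37(12):1936–1948, 1992.

[3] M. J. Neely. Energy optimal control for time-varying wireless networks. *IEEE Transactions on Information Theory*, 52(7):2915–2934, 2006.

[4] R. Berry. Optimal power-delay trade-offs in fading channels: Small delay asymptotics. *Information Theory and Applications, Inaugural Workshop*, 2006.

[5] V. K. N. Lau and C. H. Koh. Tradeoff analysis of delay-power-CSIT quality of dynamic backpressure algorithm for energy efficient OFDM systems. arXiv:1204.6482, 2012.

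[6] W. Chen, D. Huang, A. A. Kulkarni, J. Unnikrishnan, Q. Zhu, P. Mehta, S. Meyn, and A. Wierman. Approximate dynamic programming using fluid and diffusion approximations with applications to power management. arXiv:1307.1759, 2013.

[7] L. Ying. On the rate of convergence of mean-field models: Stein's method meets the perturbation theory. arXiv:1510.00761, 2015.

[8] N. Gast. Expected values estimated via mean-field approximation are 1/N-accurate. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 1(1), 2017.

[9] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

[10] B. Armbruster and E. Beck. An elementary proof of convergence to the mean-field equations for an epidemic model. arXiv:1501.03250, 2015.

[11] J. M. Harrison and S. I. Resnick. The stationary distribution and first exit probabilities of a storage process with general release rule. *Mathematics of Operations Research*, 1(4):347–358, 1976.
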